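# Noiseless Privacy under Many Nonlinear Queries: Fixed Low-Degree Workloads Expose Few Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless privacy asks when the randomness of a database is enough to protect its entries from exact query answers. Its main weakness has been composition: two harmless queries can together reveal an entry, and $m$ Boolean queries can put $2^{m-1}$ entries at risk.

We prove a composition theorem for a static database and queries fixed in advance. Suppose the entries are independent and take each value of a finite domain with probability bounded below. Then the exact answers to *any* $m$ polynomial threshold functions of constant degree are $(\epsilon,\delta)$-noiseless private for all but $m\cdot\mathrm{polylog}(1/\delta)/\epsilon^2$ entries. The same holds for constant-degree polynomials with polynomially bounded integer coefficients, such as join and subgraph counts, with an extra factor logarithmic in the database size. The adversary may know a random 99% of the other entries. The exceptional set does not depend on the data, and for integer polynomials the bound on its size is optimal up to logarithmic factors. Sufficiently symmetric workloads have no exceptions.

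These results follow from one inequality, valid for every query function, that bounds the sum of the squared privacy losses by a count of subfunctions. We also prove a version for finite-precision polynomial queries on correlated Gaussian data, at the cost of the top eigenvalue of the correlation matrix.

## 1 Introduction

Differential privacy [DMNS06] protects individuals by randomizing the output. Bhaskar, Bhowmick, Goyal, Laxman and Thakurta [BBG+11] proposed to rely instead on the adversary's uncertainty about the database. They called the resulting guarantee *noiseless privacy*, and showed that one Boolean query is private if it is far from juntas.

Several queries are much harder to handle. The composition theorem of [BBG+11] draws its randomness from entries that only one query uses. For a static database, that paper treats symmetric functions of bits and up to $n^{1/5}$ diagonally dominant linear queries on independent Gaussians. It asks which Boolean function classes support multiple queries, which other real functions do, and what can be said about correlated entries.

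**Network Statistics:** Suppose a curator holds a social network and publishes, for every member, the exact number of friends and of triangles through that member. An attacker has already crawled most of the network and is interested in one remaining link. There are many queries, they overlap, and half of them are nonlinear. Being exact integers, their answers might also leak through arithmetic relations that a central limit theorem cannot see.

This leads to our question: *"If a large collection of nonlinear queries is answered exactly on a fixed database, how many people are put at risk?"*

**Our Notion – Table Complexity.** Some entries must be given up, since a query may simply ask for one. One would like $m$ queries to cost about $m$ entries. The multiplexer shows that this can fail badly. Publish $\ell$ address bits and the data bit they point to. Then each of $2^\ell$ people is exposed completely with probability $2^{-\ell}$. So $O(\log n)$ bits of output can deny everyone a negligible $\delta$.

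We show that behaviour of this kind is the only obstruction. Let part of the database be controlled by an address of $r$ digits, and record the answer at every address. The *table complexity* $\kappa_r(F)$ is the logarithm of the number of tables that the rest of the database can produce (Definition 3). It is subadditive over queries, and it is small for many natural classes.

**Our Results.** Throughout, the queries are chosen before any answer is seen. Write $L=\ln(1/\delta)$, and let $\epsilon_i$ be the privacy loss of entry $i$ at failure probability $\delta$, capped at 1. Assume that the entries are independent and that each value of the finite domain has probability at least a constant. The adversary may see a random constant fraction of the other entries. Our main theorem (Theorem 1) says that *every* function $F$ satisfies

$$\sum_{i=1}^n\epsilon_i^2\;=\;O\big(L\cdot\kappa_{O(L)}(F)\big).$$

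For constant $d$, this gives the following bounds on the number of entries that are not $(\epsilon,\delta)$-private (Theorem 2).

| Workload | Exposed entries |
|---|---|
| $m$ degree-$d$ polynomials with integer coefficients of size $\mathrm{poly}(n)$ | $O(mL^{2d-1}\ln n/\epsilon^2)$ |
| $m$ DNFs of width $d$, or degree-$d$ polynomials over $\mathbb F_2$ | $O(mL^{2d-1}/\epsilon^2)$ |
| $m$ degree-$d$ threshold functions with arbitrary real coefficients | $O(mL^{2d}\ln L/\epsilon^2)$ |
| a network of $m$ linear threshold gates, of any depth | $O(mL^{2}\ln L/\epsilon^2)$ |

Nothing is assumed about influences or about how the queries overlap. For the first row we prove a lower bound of $\Omega(mL^d/\epsilon^2)$ when $m\ge L$ and $\delta\le\epsilon^2$ is small (Appendix A). In the discrete setting, overwriting a set of the stated size by suitable public constants makes the exact answers private for everybody (Corollary 1).

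For real data, we allow any jointly Gaussian database and any $m$ polynomials of constant degree, each reported to $b$ bits. Under an a posteriori form of the definition, all but $O(\Lambda m(b+L^2)L^{2d}/\epsilon^2)$ entries are private. Here $\Lambda$ is the top eigenvalue of the correlation matrix (Theorem 3).

**Multiple Queries without Exceptions.** If the distribution and the workload treat all entries alike, the bound is shared equally. Everyone then has $\epsilon=\tilde O(\sqrt{m/n})$ whenever this is below 1, so a nearly linear number of queries can be answered. In the network example, with a random graph of constant edge density on $v$ vertices, every edge has $\epsilon=\tilde O(v^{-1/2})$ with negligible $\delta$ (Corollary 2). For a fixed report on a sliding window of an i.i.d. stream, the bound does not depend on how many times the report is published (Corollary 3).

**Future Work.** We do not give an efficient algorithm for finding the exposed entries. Our bounds leave the exponent of $L$ between $d$ and $2d-1$. Correlated discrete data and real answers of infinite precision are not covered.

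**Related Works.** The closest results on exact answers that we know of concern sums, histograms and related special statistics [BBG+11, BGKS13, GK17, DMKB19]. The recent composition theorem of [BR26] answers each query on a separate part of the database. Our proof borrows its sampling idea from local correction [ABPSS24] and its subfunction counting from Nečiporuk [Nec66]. Section 5 gives a detailed comparison.

## 2 Our privacy notion

In Sections 2 and 3, the database $T=\langle T_1,\dots,T_n\rangle$ has independent entries in a finite domain $\mathcal D$, and

$$\Pr[T_j=a]\ge\mu>0\qquad\text{for all } j\in[n],\ a\in\mathcal D.$$

The entries need not be identically distributed. A *workload* is a deterministic function $F$ on $\mathcal D^n$, usually a list of queries. Logarithms are natural, $0<\delta\le1/10$, and $L=\ln(1/\delta)$.

**Definition 1** (Auxiliary information). *Let $0\le\lambda<1$ and let $k\ge0$ be an integer. A $(\lambda,k)$-adversary against entry $i$ sees $F(T)$. Each entry $j\ne i$ is leaked to it, with its index, independently with probability $\lambda$. It may then adaptively open up to $k$ entries other than $i$, after which it accepts or rejects. It is* given $\Gamma$, *for a set $\Gamma\not\ni i$, if it also knows $T_\Gamma$.*

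**Definition 2** (Privacy loss). *Entry $i$ is $(\epsilon,\delta)$-private if for every $(\lambda,k)$-adversary against $i$ and all $a,a'\in\mathcal D$,*

$$\Pr[\text{accept}\mid T_i=a]\le e^\epsilon\Pr[\text{accept}\mid T_i=a']+\delta.$$

*Otherwise it is* exposed. *The loss $\epsilon_i$ is the least $\epsilon\in[0,1]$ for which entry $i$ is $(\epsilon,\delta)$-private, and is 1 if there is none.*

This is noiseless privacy, entry by entry, with the usual additive $\delta$. Corollary 1 converts it to the original form in [BBG+11]. By convexity it suffices to consider deterministic adversaries. More auxiliary information can only increase $\epsilon_i$.

**Definition 3** (Table complexity). *An $r$-frame consists of a partition $[n]=I\cup B_1\cup\dots\cup B_r$ and, for each $b\in[r]$, a list of assignments $w_{b,1},\dots,w_{b,r}\in\mathcal D^{B_b}$. Empty parts and repeated assignments are allowed. The* table *of $u\in\mathcal D^I$ is the function*

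$$y\mapsto F(u,w_{1,y_1},\dots,w_{r,y_r}),\qquad y\in[r]^r.$$

*We call $y$ an* address. *Then $\kappa_r(F)$ is the logarithm of the largest number of distinct tables in any $r$-frame.*

**Composability.** A table of $(F_1,\dots,F_m)$ is a list of tables of the $F_j$. Hence

$$\kappa_r(F_1,\dots,F_m)\le\sum_{j=1}^m\kappa_r(F_j).\tag{1}$$

Post-processing cannot increase $\kappa_r$. The next theorem turns this additive cost into a privacy guarantee.

**Theorem 1** (Composition on a static database). *Let $T$ be as above. Put $\alpha=\mu\min\{1/2,1-\lambda\}$ and $r=\lceil 2L/\alpha\rceil$. For every workload $F$, the losses against $(\lambda,k)$-adversaries satisfy*

$$\sum_{i=1}^n\epsilon_i^2\;\le\;\mathcal B(F):=\frac{4000\,(r+k)}{\alpha}\,\kappa_r(F).$$

*This remains true if, for any fixed ordering of the entries, the adversary against $i$ is given all entries that precede $i$.*

The last sentence also covers an arbitrary fixed set $\Gamma$ of known entries: put $\Gamma$ first and sum over $i\notin\Gamma$.

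We need two standard lemmas. Let $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance, and recall that $\mathrm{KL}(P\|P')\ge h(P,P')^2$.

**Lemma 1.** *If a real function $Q$ has second moment at most $M>0$ under both $P$ and $P'$, then $h(P,P')^2\ge(\mathbb E_PQ-\mathbb E_{P'}Q)^2/(4M)$.*

*Proof.* The difference of the means is $\int Q(\sqrt P+\sqrt{P'})(\sqrt P-\sqrt{P'})$. Apply Cauchy–Schwarz, using $(\sqrt P+\sqrt{P'})^2\le2P+2P'$. □

**Lemma 2.** *Consider a product of finite probability spaces in which every atom of every factor has mass at least $\alpha$. Let $0<s\le1$. Generate $W,W'$ independently across coordinates: with probability $s$ they share one sample, and otherwise they receive independent samples. If $\Pr[W\in E]\le p$ with $0<p\le1$, then*

$$\Pr[W\in E,\ W'\in E]\le p^{\,2-2s/\alpha}.$$

*Proof.* The claim is trivial for $s\ge\alpha$. Otherwise let $q=1+\alpha/s>2$, and let $N_\sigma$ be the noise operator that keeps each coordinate with probability $\sigma$ and resamples it otherwise. The General Hypercontractivity Theorem [O'D14, Chapter 10] states that

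$$\|N_\sigma f\|_2\le\|f\|_{q/(q-1)}\quad\text{for }0\le\sigma\le(q-1)^{-1/2}\alpha^{1/2-1/q}.$$

The value $\sigma=\sqrt s=\sqrt{\alpha/(q-1)}$ is in this range. The probability in question is therefore $\|N_{\sqrt s}\mathbf 1_E\|_2^2\le p^{2-2/q}$, and $1/q\le s/\alpha$. □

*Proof of Theorem 1.* Number the entries in the given order. We may assume $k\le n-1$. Raising $\lambda$ to $1/2$ helps the adversary and does not change $\alpha$, so we may also assume $\lambda\ge1/2$. Let $Z_j$ indicate that entry $j$ is leaked, and put $W_j=(T_j,Z_j)$. Every atom of $W_j$ has mass at least $\mu(1-\lambda)=\alpha$.

*Step 1: a random table.* Let $\rho=1/(r+k)$. Independently for each $j$:

- put $j$ in $I$ with probability $\rho$;
- choose a block number $b(j)\in[r]$ uniformly;
- draw independent copies $W_j^0,W_j^1,\dots,W_j^r$ of $W_j$.

For an address $y\in[r]^r$, define $W(y)=(T(y),Z(y))$ by

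$$W_j(y)=\begin{cases}W_j^0&j\in I,\\ W_j^{\,y_{b(j)}}&j\notin I.\end{cases}$$

Let $\Sigma=(F(T(y)))_y$ be the resulting table. Let $H=\{j\in I:Z_j^0=0\}$ be the set of *hidden* entries. Put $U_j=T_j^0$ for $j\in H$, and $U_j=\bot$ otherwise. Let $\Pi$ consist of all the random choices above except the values $T_j^0$ for $j\in H$.

The variable $\Pi$ determines an $r$-frame, and $\Sigma$ is a table in that frame. By the chain rule for mutual information,

$$\kappa_r(F)\ge \mathbf I(U;\Sigma\mid\Pi)=\sum_i\mathbf I(U_i;\Sigma\mid\Pi,U_{<i}).$$

Write $V_i=(\Pi,U_{<i},\Sigma)$. The event $i\in H$ is determined by $\Pi$ and has probability $\rho(1-\lambda)$. On this event, $U_i$ is distributed as $T_i$ and is independent of $(\Pi,U_{<i})$. Off this event, $U_i$ is constant. Hence

$$\kappa_r(F)\ge\rho(1-\lambda)\sum_i\mathbf I(U_i;V_i\mid i\in H).\tag2$$

*Step 2: running an attack at every address.* Fix $i$ with $\epsilon_i>0$, and let $0<\epsilon<\epsilon_i$. There are a deterministic adversary $\mathcal A$, given $\{1,\dots,i-1\}$, and values $a,a'$ whose acceptance probabilities satisfy $p_a>e^\epsilon p_{a'}+\delta$. Put $p=p_a$. Then

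$$p>\delta,\qquad p_a-p_{a'}\ge(1-e^{-\epsilon})p\ge\epsilon p/2.\tag3$$

By padding, assume that $\mathcal A$ always opens exactly $k$ distinct entries.

Condition on $i\in H$ for the rest of this step and the next two. Let $Q$ be the fraction of addresses $y$ at which $\mathcal A$, run on $W(y)$, opens no entry of $I$ and accepts.

We claim that $Q$ is a function of $V_i$. The answer $F(T(y))$ is in $\Sigma$. The leak pattern and the leaked values are in $\Pi$. The entries before $i$ are in $(\Pi,U_{<i})$. Opened entries outside $I$ are in $\Pi$, and the run can be abandoned at the first request for an entry of $I$.

*Step 3: two moments.* Fix $c\in\{a,a'\}$ and condition also on $U_i=c$. For a fixed address $y$, the vector $(W_j(y))_{j\ne i}$ has the original product law whatever $I$ is. It is thus independent of $I\setminus\{i\}$, and it determines the run of $\mathcal A$. The $k$ opened entries avoid $I$ with probability $\theta=(1-\rho)^k$. Since $\rho\le1/(k+1)$, we get

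$$\mathbb E[Q\mid U_i=c]=\theta p_c,\qquad\theta\ge1/e.\tag4$$

Now let $y,y'$ agree in exactly $K$ digits. The pairs $(W_j(y),W_j(y'))$ for $j\ne i$ are independent. Each is one shared sample with probability

$$s=\rho+(1-\rho)K/r\le(K+1)/r,$$

and two independent samples otherwise. Since $p_c\le p$, Lemma 2 and (3) bound the probability that $\mathcal A$ accepts at both addresses by

$$p^2\delta^{-2s/\alpha}\le p^2e^{rs}\le p^2e^{K+1}.$$

For independent uniform addresses, $K$ is binomial with parameters $r$ and $1/r$. Therefore

$$\mathbb E[Q^2\mid U_i=c]\le p^2\,e\Big(1+\frac{e-1}{r}\Big)^r\le e^ep^2<16p^2.\tag5$$

*Step 4: information.* Let $P_c$ be the law of $V_i$ given $U_i=c$, and let $\bar P$ be the law of $V_i$. Lemma 1 and (3)–(5) give

$$h(P_a,P_{a'})^2\ge\frac{(\epsilon p/(2e))^2}{64p^2}\ge\frac{\epsilon^2}{2000}.$$

By the triangle inequality for $h$,

$$\mathbf I(U_i;V_i\mid i\in H)\ge\mu\big(h(P_a,\bar P)^2+h(P_{a'},\bar P)^2\big)\ge\frac\mu2\,h(P_a,P_{a'})^2\ge\frac{\mu\epsilon^2}{4000}.$$

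Let $\epsilon$ increase to $\epsilon_i$ and substitute in (2). □

The point of the proof is that $p$ cancels in Step 4. An attack that works only with probability $\delta$ is almost invisible in the mutual information of a single answer. In a table the rare event typically does occur, so the attack is charged its full $\epsilon^2$. One table serves all targets, although each has its own rare event. The table has $r^r$ cells, but the next section shows that it often has a description of length only $\mathrm{poly}(r)$ per query.

## 3 Boolean queries

We now bound the table complexity of some standard classes. The main case is $\mathcal D=\{0,1\}$, but everything holds for a general finite domain.

### 3.1 Low-Degree Functions and Threshold Networks

**Definition 4** (Degree). *A function has degree at most $d$ over a commutative monoid $(M,\oplus)$ if it is a finite sum $\bigoplus_e g_e(T_{S_e})$ with every $|S_e|\le d$. It has* width *at most $R$ if the sums over all subfamilies of the terms, on all databases, lie in a set of size $R$.*

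Over the integers this includes COUNT and SUM over joins of $d$ records, with arbitrary join conditions. If there are polynomially many terms of polynomially bounded size, then $\ln R=O(\ln n)$. The operations OR and XOR give DNFs and $\mathbb F_2$-polynomials, with $R=2$.

**Theorem 2.** *Let $d\ge1$ and $D=r^{2d-2}$.*

1. *If $F$ has degree at most $d$ and width at most $R$, then $\kappa_r(F)\le D\ln R$.*
2. *If $F=\phi\circ P$, where $P$ has degree at most $d$ over $(\mathbb R,+)$ and $\phi$ is nondecreasing with at most $R$ values, then $\kappa_r(F)\le D\ln(Rr^r)$.*
3. *Let $F=(f_1,\dots,f_m)$ with $f_j=\mathbf 1[P_j(T)\ge\vartheta_j(f_1,\dots,f_{j-1})]$, where each $P_j$ has degree at most $d$ over $(\mathbb R,+)$ and each $\vartheta_j$ is an arbitrary real function. Then $\kappa_r(F)\le mD\ln(2r^r)$.*

*Proof.* Fix an $r$-frame. A term that meets $I$ meets at most $d-1$ of the blocks $B_b$. Assign it to a tuple $\beta\in[r]^{d-1}$ that lists all those blocks. Collecting terms, the value of a degree-$d$ function at $u$ and address $y$ is

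$$G_0(y)\oplus\bigoplus_{\beta\in[r]^{d-1}}G_\beta(u;\,y_{\beta_1},\dots,y_{\beta_{d-1}}).\tag6$$

Here $G_0$ is the sum of the terms that miss $I$, so it does not depend on $u$. The table of $u$ is thus determined by the $D$ values $G_\beta(u;z)$ with $\beta,z\in[r]^{d-1}$. Each is a sum over a subfamily of the terms. This proves part 1.

For the other parts we use a standard fact about hyperplane arrangements. With respect to $N$ halfspaces, each open or closed, the points of $\mathbb R^D$ have at most

$$\sum_{j\le D}\binom Nj\le(N+1)^D\tag7$$

membership patterns.

Over the reals, (6) is an affine function of the vector $(G_\beta(u;z))_{\beta,z}\in\mathbb R^D$. In part 2 the table is determined by at most $R-1$ threshold comparisons at each address. Apply (7) with $N=(R-1)r^r$.

In part 3, fix the tables of $f_1,\dots,f_{j-1}$. The threshold of gate $j$ is then fixed at each address, so at most $(r^r+1)^D$ tables remain possible for $f_j$. Multiply over $j$, as in [BH89]. □

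At most $\mathcal B(F)/\epsilon^2$ entries are exposed at a level $0<\epsilon\le1$. So Theorems 1 and 2, together with (1), give the bounds listed in the introduction for constant $\mu,\lambda,d$ and $k=O(L)$. For larger $k$, one factor $L$ is replaced by $k$.

### 3.2 Handling the Exposed Entries

Giving up the exposed entries could expose others, which had been hiding behind them. The ordered form of Theorem 1 shows that this cascade stops quickly. In this sense the damage is confined to a junta.

**Corollary 1.** *In the setting of Theorem 1, let $0<\epsilon\le1$. There is a set $J$ with $|J|\le\mathcal B(F)/\epsilon^2$, not depending on the realized database, with the following properties.*

1. *Every $i\notin J$ is $(\epsilon,\delta)$-private, even against adversaries given $J$.*
2. *For some constant $u\in\mathcal D^J$, the function $F'(T)=F(u,T_{[n]\setminus J})$ is $(2\epsilon,\delta')$-noiseless private in the sense of [BBG+11, Definition 4], without auxiliary information, where $\delta'=2n|\mathcal D|^2\delta/\epsilon$. That is, for all outputs $o$ outside a set of probability at most $\delta'$,*
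$$\Pr[F'=o\mid T_i=a]\le e^{2\epsilon}\Pr[F'=o\mid T_i=a']\quad\text{for all }i,a,a'.$$

*Proof.* Start with $J=\emptyset$. While some $i\notin J$ is exposed given $J$, append it to $J$. Apply Theorem 1 to an ordering that begins with $J$ in order of insertion. Each member of $J$ contributes at least $\epsilon^2$, which proves the size bound and part 1.

For part 2, fix $i\notin J$ and write $P^u_{i,a}$ for the law of $F(T)$ given $T_J=u$ and $T_i=a$. Let

$$\Delta_{i,a,a'}(u)=\max_O\big(P^u_{i,a}(O)-e^\epsilon P^u_{i,a'}(O)\big)\ge0.$$

An adversary given $J$ can use the best $O$ for each $u$, so $\mathbb E\,\Delta_{i,a,a'}(T_J)\le\delta$. Choose $u$ with $\sum_{i,a,a'}\Delta_{i,a,a'}(u)\le n|\mathcal D|^2\delta$.

Let $O_{i,a,a'}$ be the set of outputs with $P^u_{i,a}(o)>e^{2\epsilon}P^u_{i,a'}(o)$. Then $(1-e^{-\epsilon})P^u_{i,a}(O_{i,a,a'})\le\Delta_{i,a,a'}(u)$. Every violating output $o$ lies in some $O_{i,a,a'}$ for which $a$ maximizes $P^u_{i,a}(o)$, and for this $a$ we have $\Pr[F'=o]\le P^u_{i,a}(o)$. So the violating outputs have total probability at most $(2/\epsilon)\sum\Delta_{i,a,a'}(u)\le\delta'$. Entries of $J$ do not affect $F'$ at all. □

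### 3.3 Symmetric Workloads

Call a permutation $\sigma$ of $[n]$ a *symmetry* if it preserves the law of $T$, and $F(T)$ and $F(T\circ\sigma)$ determine each other. The individual queries need not be symmetric; it suffices that $\sigma$ permutes them. The losses in Definition 2 are constant on each orbit of the group of symmetries. By Theorem 1,

$$\epsilon_i^2\le\mathcal B(F)/|\mathrm{orbit}(i)|.\tag8$$

**Corollary 2** (Network statistics). *Fix $d\ge1$, $0<p<1$ and $0\le\lambda<1$. Let the entries be the edge indicators of $G(v,p)$. For every vertex and every connected rooted graph with at most $d$ edges, publish the exact number of copies rooted at that vertex. Then every entry is $(\epsilon,\delta)$-private against $(\lambda,k)$-adversaries with*

$$\epsilon=O\Big(\sqrt{(L+k)L^{2d-2}\ln v\,/\,v}\Big),$$

*provided this bound is below 1.*

*Proof.* There are $O(v)$ queries, each of degree at most $d$ and width at most $v^d+1$. Hence $\kappa_r(F)=O(vL^{2d-2}\ln v)$. Relabelling the vertices gives symmetries that act transitively on the $\binom v2$ entries. Apply (8). □

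For example, with $k=0$ and constant $\epsilon$, one can take $\delta=\exp(-\Omega((v/\ln v)^{1/(2d-1)}))$.

### 3.4 Handling multiple queries in the Streaming Model

Suppose i.i.d. entries arrive in batches of $s$. A fixed workload $F$ is published for every window of $w$ consecutive batches. It may combine entries from different batches, as an autocorrelation does.

**Corollary 3.** *In the setting of Theorem 1, for any finite number of batches and against an adversary who sees all reports, the losses in each batch satisfy $\sum_i\epsilon_i^2\le\mathcal B(F)$. If $F$ is invariant under permutations within each batch, then every entry has $\epsilon_i\le\sqrt{\mathcal B(F)/s}$.*

*Proof.* Let there be $N\ge w$ batches. Arrange them in a cycle and also publish the windows that wrap around, which can only increase the losses. By (1) and Theorem 1, the squared losses now sum to at most $N\mathcal B(F)$. Rotation by one batch is a symmetry, so all batches contribute equally. Under the extra assumption, permutations within a batch are symmetries too. □

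## 4 Real queries

We now drop independence. Let the database $T\in\mathbb R^n$ and a vector $\mathcal Aux$ of auxiliary information be jointly Gaussian. For instance, $\mathcal Aux$ may contain known entries and exact or noisy linear measurements.

Let $X_i$ be $T_i-\mathbb E[T_i\mid\mathcal Aux]$, scaled to variance 1. We consider only the entries that $\mathcal Aux$ does not already determine. Let $\Lambda$ be the largest eigenvalue of the covariance matrix of $X$.

Here we compare posterior with prior, in the spirit of [BBG+11, Definition 3].

**Definition 5** (A posteriori loss). *Let $V=(F(T),\mathcal Aux)$, and let $X_i'$ be an independent standard normal. Entry $i$ is $(\epsilon,\delta)$-private if, for every measurable set $O$,*

$$\Pr[(X_i,V)\in O]\le e^\epsilon\Pr[(X'_i,V)\in O]+\delta,$$

*and the same holds with $X_i$ and $X_i'$ exchanged. The loss $\epsilon_i\in[0,1]$ is defined as before.*

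**Theorem 3** (Polynomial queries on correlated data). *Let $F=(\phi_1\circ P_1,\dots,\phi_m\circ P_m)$, where the $P_j$ are arbitrary real polynomials of degree at most $d$, and each $\phi_j$ is nondecreasing with at most $R$ values. With $r=\lceil2L^2\rceil$,*

$$\sum_i\epsilon_i^2\le100\,\Lambda\,m\,(r+1)^d\ln(R2^r).$$

Reporting $b$ bits corresponds to $R=2^b$, so precision up to $L^2$ bits costs only a constant factor. We use two known inequalities. Write $\gamma$ for the standard Gaussian measure on the relevant space.

**Lemma 3** (Gaussian hypercontractivity [Nel73]). *If $g,g'$ are $\tau$-correlated standard Gaussian vectors and $\gamma(E)\le p$, then $\Pr[g\in E,\ g'\in E]\le p^{2/(1+|\tau|)}$.*

The case $\tau<0$ follows from the case of $|\tau|$ by the Hermite expansion.

**Lemma 4** (Entropic Brascamp–Lieb inequality [CC09, Leh13]). *Let $\pi_i$ be orthogonal projections with $\sum_i\pi_i\preceq\Lambda\cdot\mathrm{Id}$. Then every probability measure $\nu$ satisfies $\sum_i\mathrm{KL}(\pi_i\nu\|\gamma)\le\Lambda\,\mathrm{KL}(\nu\|\gamma)$.*

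This is usually stated for weighted projections that sum exactly to the identity. To get the form above, write $\mathrm{Id}-\Lambda^{-1}\sum_i\pi_i$ as a nonnegative combination of rank-one projections, and drop their nonnegative terms.

*Proof of Theorem 3.* The vector $X$ is independent of $\mathcal Aux$. So there are independent standard Gaussian vectors $\xi,\zeta$ such that $\mathcal Aux$ is affine in $\zeta$, $T$ is affine in $(\xi,\zeta)$, and $X_i=\langle v_i,\xi\rangle$. The $v_i$ are unit vectors with $\sum_iv_iv_i^{\top}\preceq\Lambda\cdot\mathrm{Id}$.

Draw $r$ independent copies $(\xi^b,\zeta^b)$. For an address $y\in\{\pm1\}^r$, put

$$(\xi(y),\zeta(y))=r^{-1/2}\sum_{b=1}^ry_b(\xi^b,\zeta^b),$$

and define $T(y)$ and $\mathcal Aux(y)$ accordingly. Let

$$\Sigma=(F(T(y)))_y,\quad\Xi=(\xi^b)_b,\quad\Pi=(\zeta^b)_b,\quad U_i=(\langle v_i,\xi^b\rangle)_b\in\mathbb R^r.$$

*Upper bound on information.* Each $P_j(T(y))$ is a polynomial of degree at most $d$ in $y$. These polynomials form a space of dimension at most $(r+1)^d$. By (7) with $N=(R-1)2^r$, the table $\Sigma$ takes at most $e^\kappa$ values, where $\kappa=m(r+1)^d\ln(R2^r)$.

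Up to an isometry, $U_i$ is the image of $\Xi$ under the projection $v_iv_i^{\top}\otimes\mathrm{Id}_r$. Apply Lemma 4 to the law of $\Xi$ given $(\Sigma,\Pi)$, and average. Since $\Xi$ and $\Pi$ are independent,

$$\sum_i\mathbf I(U_i;\Sigma,\Pi)\le\Lambda\,\mathbf I(\Xi;\Sigma\mid\Pi)\le\Lambda\kappa.\tag9$$

*Lower bound on information.* Let $0<\epsilon<\epsilon_i$. Some set $O$ has probabilities $p$ and $p'$ under the two laws of Definition 5, in some order, with $p>e^\epsilon p'+\delta$. Define

$$Q(u,\Sigma,\Pi)=2^{-r}\sum_y\mathbf 1\Big[\big(r^{-1/2}\langle y,u\rangle,\ F(T(y)),\ \mathcal Aux(y)\big)\in O\Big].$$

Take $u$ to be either $U_i$ or an independent standard Gaussian vector. The two means of $Q$ are $p$ and $p'$, in the same order.

In either case, the summand at $y$ is the indicator of a fixed set, of measure at most $p$, evaluated at a standard Gaussian vector. The vectors at $y$ and $y'$ are $\tau$-correlated with $\tau=\langle y,y'\rangle/r$. By Lemma 3, the product of the two summands has mean at most $p^{2-2|\tau|}\le p^2e^{2L|\tau|}$. For uniform addresses, $\tau$ is an average of $r$ independent signs. Hence

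$$\mathbb EQ^2\le2p^2\cosh(2L/r)^r\le2p^2e^{2L^2/r}<6p^2.$$

The information $\mathbf I(U_i;\Sigma,\Pi)$ is the KL divergence between the two laws of $(u,\Sigma,\Pi)$. By Lemma 1,

$$\mathbf I(U_i;\Sigma,\Pi)\ge\frac{(\epsilon p/2)^2}{24p^2}=\frac{\epsilon^2}{96}.$$

Let $\epsilon$ increase to $\epsilon_i$ and substitute in (9). □

The factor $\Lambda$ is needed. Suppose the database consists of independent values, each repeated $\Lambda$ times. Then the signs of $m$ of these values expose $m\Lambda$ entries.

## 5 Related Works

**Comparison to other work on exact answers.** Noiseless privacy was developed into more general frameworks by Bassily *et al.* [BGKS13] and by Desfontaines *et al.* [DMKB19], with positive results for statistics such as sums and histograms. Grining and Klonowski [GK17] treat a single sum of independent or locally dependent data by normal approximation. For general distributions, their $\delta$ is inverse polynomial.

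Breutigam and Reischuk [BR26] obtain composition on a static database by answering each query on its own part of a secret random partition. They allow adaptivity, which we do not. Our answers are computed on the whole database.

We know of no earlier bound that is nearly linear in $m$ and polylogarithmic in $1/\delta$ for arbitrary low-degree or threshold workloads. Our results do not contain the theorems of [BBG+11] that have $\delta=0$ or real answers of infinite precision.

**Comparison to entropy bounds.** If the output has entropy $\mathsf H$, then $\sum_i\mathbf I(T_i;F(T))\le \mathsf H$. For constant $\mu$ this bounds the number of exposed entries by $O(\mathsf H/(\epsilon\delta))$, which is vacuous for negligible $\delta$.

Chang's lemma [Cha02, IMR14] says that any *one* event of probability $\delta$ biases only $O(L/\epsilon^2)$ coordinates by $\epsilon$. Presampling [Unr07, CDGS18] gives related statements against adversaries who open entries. In these results the exceptional set depends on the output, so they promise nothing in advance to a particular person. Theorem 1 allows a different rare event for every coordinate.

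**Sources of the technique.** Counting subfunctions goes back to Nečiporuk's formula lower bounds [Nec66]. Klartag and Regev [KR11] used hypercontractivity to show that a random subspace samples a small set well. Amireddy *et al.* [ABPSS24] hash variables into buckets to obtain a random subcube on which degree is preserved, and analyse it by hypercontractivity and a second moment. Our random tables are variants of these samplers. What we add is their use to turn rare privacy failures into mutual information, which is then charged to the description length of one table.

## A Lower Bounds

Unless stated otherwise, the entries in this appendix are uniform bits and there is no auxiliary information.

### A.1 Low-Degree Queries

**Theorem 4.** *Let $d\ge1$ and $0<\epsilon\le1/2$. Let $\ell\ge\max\{1,d-1\}$ be an integer with $\delta<\epsilon\,32^{-\ell}$, and let $m>\ell$. Put*

$$N=(m-\ell)\binom{\ell}{d-1}\,\ell\,\Big\lfloor\frac1{4\epsilon^2}\Big\rfloor.$$

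*There are $m$ polynomials on $N+\ell$ bits, of degree at most $d$ and with coefficients in $\{0,1\}$, whose exact values expose at least $N$ entries.*

*Proof.* Let $g_0=\lfloor1/(4\epsilon^2)\rfloor$ and $g=\ell g_0$. Take address bits $z_1,\dots,z_\ell$. Take also disjoint groups $G_{j,A}$ of $g$ entries each, for $j\in[m-\ell]$ and $A\subseteq[\ell]$ with $|A|=d-1$. Publish the $\ell$ address bits and

$$F_j=\sum_A\Big(\prod_{b\in A}z_b\Big)\sum_{i\in G_{j,A}}T_i.$$

Fix $i\in G_{j,A}$. When $z=\mathbf 1_A$, the answer $F_j$ is the number of ones in $G_{j,A}$. Let $E$ be the observable event that $z=\mathbf 1_A$ and $F_j\ge(1+\epsilon)g/2$.

A sum $S$ of $g_0$ independent signs has $\mathbb ES^4\le3g_0^2$. By the Paley–Zygmund inequality and symmetry, $\Pr[S\ge\sqrt{g_0}/2]\ge3/32>1/16$. Also $\sqrt{g_0}/2\ge\epsilon g_0$. Splitting the group into $\ell$ equal parts gives $\Pr[E]\ge2^{-\ell}16^{-\ell}$.

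By exchangeability within the group, $\Pr[T_i=1\mid E]\ge(1+\epsilon)/2$. Therefore

$$\Pr[E\mid T_i=1]-e^\epsilon\Pr[E\mid T_i=0]\ge\big(1+\epsilon-e^\epsilon(1-\epsilon)\big)\Pr[E]\ge\epsilon\,32^{-\ell}>\delta.\qquad\square$$

For fixed $d$, sufficiently small $\delta\le\epsilon^2$ and $m\ge L$, we may take $\ell=\Theta(L)$ with $\ell\le m/2$. This gives $N=\Omega(mL^d/\epsilon^2)$.

### A.2 The Role of the Assumptions

- **Structure of the queries.** Take $\ell$ address bits $z$ and data bits $T_a$ for $a\in\{0,1\}^\ell$, and publish $(z,T_z)$. The output $(a,1)$ has probability $2^{-\ell}$ if $T_a=1$, and probability 0 otherwise. So $\ell+1$ Boolean queries expose $2^\ell$ entries for every $\epsilon$ and every $\delta<2^{-\ell}$.
- **Non-adaptivity.** The same output is obtained by $\ell+1$ adaptive queries of degree 1.
- **The lower bound $\mu$.** If a single entry from a large domain holds the whole address, the same output is given by two queries of degree at most 2.
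- **Opened entries.** If $m$ counts are taken over disjoint groups of size $k+1$, an adversary who opens $k$ entries can learn any chosen one of $m(k+1)$ entries. So the linear dependence on $k$ in Theorem 1 is needed, up to logarithmic factors.
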